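# A Polynomial Grid Makes Dual Parametrization Exact for Randomly Perturbed Quadratic Semi-infinite Programs of Fixed Index Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual parametrization method solves a quadratic semi-infinite programming (SIP) problem on a grid and then runs one local search on a nonconvex finite dimensional dual. We show that, after a small random perturbation, a grid of polynomial size makes this search exact. The index set is a box of fixed dimension, the data are sufficiently smooth and admit a Slater point, and the objective is positive definite. Only the right-hand side is perturbed, by a Gaussian Chebyshev series of size $\sigma$ with polynomially decaying coefficients. With probability $1-\eta$, the separation of the active points, the multipliers, the least singular value of the active gradients and the quadratic growth of the slack all have inverse polynomial lower bounds. The polynomial is in the numbers of variables and infinite constraints, a bound on the data, $1/\sigma$ and $1/\eta$. It follows that the adaptive algorithm of Liu and Teo solves the perturbed problem exactly after polynomially many iterations and one local search. A Newton variant reaches accuracy $\varepsilon$ at polynomial cost times $\log\log(1/\varepsilon)$. The margins and the Newton bound extend to semidefinite and linear objectives on bounded feasible sets if the cost vector is also perturbed.

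**Key words:** Semi-infinite programming; Dual parametrization; Global optimization; Smoothed analysis; Nondegeneracy

## 1. Introduction

We study the SIP problem

PROBLEM (P).
$$\min\ f(x)=\tfrac12x^TQx+p^Tx\qquad\text{s.t.}\quad A(y)x\le b(y)\quad\text{for } y\in Y=[-1,1]^s,$$

where $x\in R^n$, $A(y)\in R^{m\times n}$ and $b(y)\in R^m$. Except in Section 4, $Q$ is positive definite. Under the Slater condition the dual has an optimal measure with at most $n$ atoms [10, 13, 14]. Taking the atoms as variables gives the parametrized dual

PROBLEM $(P'_k)$.
$$\min_{x,\lambda_i,y_i}\ \tfrac12x^TQx+\sum_{i=1}^kb(y_i)^T\lambda_i\qquad\text{s.t.}\quad Qx+p+\sum_{i=1}^kA(y_i)^T\lambda_i=0,\quad\lambda_i\ge0,\quad y_i\in Y.$$

The least $k$ for which this problem attains the dual optimum is the minimum parametrization number $k^*$. For $k\ge k^*$ a global solution of $(P'_k)$ solves (P).

Problem $(P'_k)$ is not convex. Liu and Teo [13] solve it with the points $y_i$ frozen on adaptively chosen subsets of finer and finer grids, and then release the points for a single local search. They prove that the grid phase converges. Their claim of an exact solution rests on the expectation that the grid phase ends in the basin of a global solution. They give no bound on how long this takes, and they raise the question of identifying the parametrization number. Flinth, de Gournay and Weiss [7, Section 1.4.2] meet the same difficulty in optimization over measures, and describe knowing a priori when to switch to the local method as an open problem.

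Existing guarantees for such methods assume a nondegenerate solution. This is the case for local reduction [8], for sliding and hybrid methods [6, 7], for particle descent [4] and for the Newton method of [9]. Their constants depend on margins, such as the distance between active points, which are unknown before the problem is solved. Nondegeneracy is generic in several settings [3, 12], but genericity does not bound the margins. Quantitative results in super-resolution, such as [18], start from a signal whose atoms are assumed to be separated.

We bound the margins in the sense of smoothed analysis [19]. Fix $s$ and a smoothness order $r\ge s+4$. Take any smooth instance whose norms, inverse Slater margin and $\|Q^{-1}\|$ are at most $L$, and add to $b$ the Gaussian series (1) below, with $\sigma$ small. With probability $1-\eta$ the following statements hold for the perturbed problem, where "polynomial" refers to $nmL/(\sigma\eta)$.

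* All nondegeneracy margins are inverse polynomial (Theorem 2.1).
* For every $k$, each KKT point of $(P'_k)$ within an inverse polynomial gap of the dual optimum is a global solution (Theorem 3.1).
* The algorithm of [13] finds the exact solution and $k^*$ after polynomially many iterations on grids of polynomial size, followed by one local search (Theorem 3.2).
* Accuracy $\varepsilon$ costs a polynomial times $\log\log(1/\varepsilon)$ operations and function evaluations (Theorem 3.3).

The matrix function $A$ is not perturbed and satisfies no rank condition. Without perturbation the last two statements fail. Section 5 gives an example for the first of them. For the second, the case $n=1$ already contains global maximization of $C^r$ functions, which needs of the order of $\varepsilon^{-s/r}$ evaluations [17].

The main difficulty is the dependence on $n$. A direct quantitative transversality argument treats all active points together, and its Jacobian bounds lose a factor exponential in $n$. We instead test each kind of degeneracy with at most $s+4$ localized perturbations, and use concavity of the dual optimal value to eliminate the rest of the problem. This is in the spirit of the isolation lemmas of discrete optimization [1]. Unlike there, and unlike in finite dimensional smoothed analysis [5, 19], the active constraints can move, split and form clusters on many scales.

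Section 2 proves the regularity theorem and Section 3 applies it to the algorithms. Section 4 treats semidefinite objectives. The example and some comments follow.

## 2. Regularity of the perturbed dual

Put $y_i=\cos\theta_i$, and let
$$\mathbb T=\{1,\dots,m\}\times(R/2\pi\mathbb Z)^s,\qquad F=\{1,\dots,m\}\times[0,\pi]^s .$$
For $t=(l,\theta)\in\mathbb T$, let $a(t)^T$ be row $l$ of $A(y)$ and let $b(t)=b_l(y)$. These functions are *even*, meaning invariant under each reflection $\theta_i\mapsto-\theta_i$. We integrate only even functions, so a measure on $\mathbb T$ is identified with its folded image on $F$. Derivatives and $C^j$ norms refer to $\theta$. Different components of $\mathbb T$ are at infinite distance. We write $\mu(\varphi)=\int\varphi\,d\mu$ and $w_x=b-a^Tx$.

ASSUMPTION 1. The unperturbed data satisfy $A\in C^r(Y)$ and $\bar b\in C^3(Y)$, where $r\ge s+4$ is an integer. For some $L\ge2$ and $x_0\in R^n$,
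$$0\preceq Q\preceq LI,\qquad |p|,\ |x_0|,\ \|a\|_{C^r},\ \|\bar b\|_{C^3}\le L,\qquad \bar b-a^Tx_0\ge1/L .$$

ASSUMPTION 2. The right-hand side is $b=\bar b+\zeta$, where $0<\sigma\le1$,
$$\zeta(l,\theta)=\sigma\sum_{\alpha\in\mathbb N_0^s}(1+|\alpha|)^{-r}g_{l\alpha}\prod_{i=1}^s\cos(\alpha_i\theta_i),\tag{1}$$
and the $g_{l\alpha}$ are independent standard normal variables.

Both assumptions are in force through Section 4. In Sections 2 and 3 we also assume $Q\succeq I/L$.

Each component of $\zeta$ has expected $C^j$ norm $O(\sigma)$ for $j<r-s$, and is almost surely $C^1$ in $y$. Let $0<\eta\le1/2$. By Fernique's theorem [2] there is $c_0=c_0(r,s)>0$ such that
$$\sigma\le \frac{c_0}{L\sqrt{\log(m/\eta)}}\tag{2}$$
implies $\|\zeta\|_{C^3}\le1/(2L)$ with probability at least $1-\eta/4$. In that event $b$ belongs to the convex set
$$\mathcal B=\{b\text{ even}:\ \|b\|_{C^3}\le2L,\ b-a^Tx_0\ge1/(2L)\}.$$

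Put $K=nmL/\sigma$. The letter $c$ denotes constants depending only on $r$ and $s$, and $X\lesssim X'$ means $X\le K^cX'$.

The dual problem is to minimize, over measures $\mu\ge0$,
$$D_b(\mu)=\tfrac12x(\mu)^TQx(\mu)+\mu(b),\qquad x(\mu)=-Q^{-1}(p+\mu(a)).$$
This function is convex, with gradient $w_{x(\mu)}$. Hence $\mu$ is a minimizer if and only if
$$w_{x(\mu)}\ge0,\qquad\mu(w_{x(\mu)})=0,\tag{3}$$
and then $x(\mu)$ is the solution $x^*$ of (P). We write $w=w_{x^*}$.

DEFINITION. Problem (P) is *$\gamma$-regular* if it has a KKT pair $x^*$, $\mu^*=\sum_j\lambda_j\delta_{t_j}$, with distinct $t_j\in F$, that has the following properties. Here $Z\subset\mathbb T$ consists of the atoms $t_j$ and all their reflections.

* (R1) Distinct points of $Z$ are at least $\gamma$ apart. If atoms $(l,\theta)$ and $(l',\theta')$ have $l\ne l'$ and $|\theta-\theta'|<\gamma$, then $\theta=\theta'\in\{0,\pi\}^s$.
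* (R2) $\lambda_j\ge\gamma$ for all $j$.
* (R3) $|\sum_j\alpha_ja(t_j)|\ge\gamma\max_j|\alpha_j|$ for all real $\alpha_j$.
* (R4) $w(t)\ge\gamma\min\{1,\operatorname{dist}(t,Z)^2\}$ for all $t$.

By (R3) and (R4), $\mu^*$ is then the only dual solution. We begin with three preliminary results.

LEMMA 2.1. *Let $b\in\mathcal B$. Then $D_b$ has a finitely supported minimizer whose vectors $a(t_j)$ are linearly independent. Every $\mu\ge0$ satisfies*
$$D_b(\mu)-\min D_b=\tfrac12(x(\mu)-x^*)^TQ(x(\mu)-x^*)+\mu(w),\tag{4}$$
$$\mu(1)\le2L\big(\mu(w)+\mu(a)^T(x^*-x_0)\big).\tag{5}$$
*Moreover $|x^*|\lesssim1$, $\|w\|_{C^3}\lesssim1$, and all minimizers have mass at most $\Lambda=K^c$.*

*Proof.* The first statement is the KKT theorem combined with Carathéodory's theorem; see [10, 13]. Expanding $D_b$ about a minimizer and using (3) gives (4). Integrating $1/(2L)\le w+a^T(x^*-x_0)$ gives (5). The remaining bounds follow from $f(x^*)\le f(x_0)$ and (5). □

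LEMMA 2.2. *Let $\varphi=(\varphi_1,\dots,\varphi_\nu)$, $\nu\le s+4$, consist of linearly independent even $C^r$ functions. For every Borel set $E\subset\mathcal B$,*
$$\Pr(b\in E)\lesssim\prod_i\|\varphi_i\|_{C^r}\cdot\sup_{b'}\operatorname{vol}\{\xi\in R^\nu:\ b'+\xi^T\varphi\in E\}.\tag{6}$$
*Almost surely on the event $b\in\mathcal B$, the minimizer of $D_b$ is unique.*

*Proof.* By Parseval's identity, the Cameron–Martin norm of $\varphi_i$ for the series (1) is $\lesssim\|\varphi_i\|_{C^r}$. Orthogonal projection in the Cameron–Martin space gives $\zeta=\xi^T\varphi+\zeta'$ with $\xi$ independent of $\zeta'$. The covariance of $\xi$ is the inverse of the Gram matrix of the $\varphi_i$. By Hadamard's inequality its density is at most the product of their Cameron–Martin norms. Conditioning on $\zeta'$ proves (6).

On the convex set $\{\xi:b'+\xi^T\varphi\in\mathcal B\}$, the function
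$$V(\xi)=\min_{\mu\ge0}D_{b'+\xi^T\varphi}(\mu)$$
is concave, and every minimizer $\mu$ gives a supergradient $\mu(\varphi)$. If $\nu=1$, all minimizers therefore agree on $\varphi$, except for countably many $\xi$. Apply this and (6) to each cosine product on each component of $\mathbb T$. These countably many functions determine a measure on $F$. □

Let $\mathcal B_0\subset\mathcal B$ be the set where the minimizer $\mu_b=\sum_j\lambda_j\delta_{t_j}$ is unique. There its vectors $a(t_j)$ are independent, so it has at most $n$ atoms. By weak* compactness, $\mathcal B_0$ is Borel and $b\mapsto\mu_b$ is continuous on it. The atoms and weights are thus Borel functions of $b$, and the events below are Borel. In the remaining lemmas of this section all events are intersected with $\mathcal B_0$.

A *variation* of $\mu_b$ is a choice $T$ of numbers $\alpha_j$ and vectors $v_j\in R^s$. Its action on even functions and its *cost* are
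$$T\varphi=\sum_j\big(\alpha_j\varphi(t_j)+v_j^T\nabla\varphi(t_j)\big),\qquad q(T)=(Ta)^TQ^{-1}(Ta)+\sum_j\frac{v_j^T\nabla^2w(t_j)v_j}{\lambda_j}.$$
Each $t_j$ is a zero of the nonnegative function $w$ on $\mathbb T$. Hence $\nabla w(t_j)=0$, and $q$ is positive semidefinite. The next lemma is our main tool. It says that an event is improbable if it confines a few moments of $\mu_b$ that are cheap to change.

LEMMA 2.3. *Let $E\subset\mathcal B_0$, let $\varphi_1,\dots,\varphi_\nu$ be even $C^r$ functions with $\nu\le s+4$, and let $h:R^\nu\to[0,\infty)$ be Borel. Suppose that each $b\in E$ admits variations $T_1,\dots,T_\nu$ with*
$$|\det(T_j\varphi_i)|=1,\qquad\prod_jq(T_j)\le h(\mu_b(\varphi)).$$
*Then $\Pr(E)\lesssim\prod_i\|\varphi_i\|_{C^r}\int h(z)\,dz$.*

*Proof.* If $E$ is nonempty, the $\varphi_i$ are independent. Fix $b'$ and let $S$ be the slice in (6). By Alexandrov's theorem, $V$ has a second order expansion at almost every $\xi\in S$. At such a point let $b=b'+\xi^T\varphi$, $z=\nabla V(\xi)=\mu_b(\varphi)$ and $H=-\nabla^2V(\xi)$.

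For a variation $T$ and small $\varepsilon$, the measure $\mu_\varepsilon=\sum_j(\lambda_j+\varepsilon\alpha_j)\delta_{t_j+\varepsilon v_j/\lambda_j}$ is nonnegative. By (4),
$$D_b(\mu_\varepsilon)=V(\xi)+\tfrac12\varepsilon^2q(T)+o(\varepsilon^2),\qquad\mu_\varepsilon(\varphi)=z+\varepsilon T\varphi+o(\varepsilon).$$
For $e\in R^\nu$ we have $V(\xi+\varepsilon e)\le D_b(\mu_\varepsilon)+\varepsilon e^T\mu_\varepsilon(\varphi)$. Comparing second order terms gives
$$e^THe+2e^T(T\varphi)+q(T)\ge0 .$$
Let $G=(T_j\varphi_i)$, and let $W$ be the Gram matrix of the $T_j$ for the form $q$. We have shown that $\begin{pmatrix}H&G\\G^T&W\end{pmatrix}\succeq0$. Hence
$$1=(\det G)^2\le\det H\,\det W\le h(z)\det H .$$
Integration gives
$$\operatorname{vol}S\le\int h(\nabla V)\det(-\nabla^2V)\,d\xi\le\int h(z)\,dz .$$
The last step is the change of variables inequality for the gradient of a finite concave function, with the Hessian taken in Alexandrov's sense [15, Section 4]. Now apply (6). □

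We next construct the test functions. Let $B(t,\rho)$ be the closed cube with centre $t$ and half side $\rho$, where $\rho\le1/4$ for the scales used below. Take a uniform grid in $[4\rho,\pi-4\rho]$ that contains both ends and has spacing between $\rho/2$ and $\rho$, and add the points $0$ and $\pi$. A *$\rho$-centre* is a point of $F$ with all coordinates in this set. There are $\lesssim\rho^{-s}$ centres. Each $t\in F$ has a centre $\omega\in B(t,2\rho)$, and then
$$B(t,\rho)\subset B(\omega,3\rho),\qquad B(\omega,4\rho)\subset B(t,6\rho).$$

Given $\omega$, use the local coordinate $u=t-\omega$. Let $I$ be the set of $i$ for which the $i$th coordinate of $\omega$ is $0$ or $\pi$. Fix a smooth function $\chi:R^s\to[0,1]$ that is even in each variable, equals $1$ on $[-3,3]^s$, and is supported in $(-4,4)^s$. If $P(u)$ is even in each $u_i$ with $i\in I$, let $[P]$ be the even function that equals $\chi(u/\rho)P(u)$ on $B(\omega,4\rho)$ and vanishes outside the reflections of this cube. We shall often use
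$$\varphi^\omega=\big([1],\ ([u_i])_{i\notin I},\ [|u|^2]\big).\tag{7}$$
Its components have $C^r$ norm $\lesssim\rho^{-r}$.

The first application bounds the size of a cluster by a number independent of $n$. Let $J=\binom{r-1+s}{s}$, the dimension of the space of polynomials of degree less than $r$.

LEMMA 2.4. *The probability that some cube $B(t,\rho)$, $t\in F$, contains more than $J$ atoms is $\lesssim\rho^{r-s}$.*

*Proof.* Such atoms lie in $B(\omega,3\rho)$ for some centre $\omega$. They carry a nonzero functional $T=\sum\alpha_j\delta_{t_j}$ that annihilates all polynomials in $u$ of degree less than $r$. By independence, $Ta\ne0$. Choose $i$ with $|Ta_i|$ maximal and scale $T$ so that $Ta_i=1$. Then $q(T)\le nL$.

Let $R_i$ be $a_i$ minus its Taylor polynomial of degree $r-1$ at $\omega$. It is even in the coordinates in $I$. Its derivatives of order $j\le r$ are $\lesssim\rho^{r-j}$ on $B(\omega,4\rho)$. Therefore
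$$\|[R_i]\|_{C^r}\lesssim1,\qquad|\mu_b([R_i])|\lesssim\rho^r,\qquad T[R_i]=1 .$$
Apply Lemma 2.3 with $\varphi=[R_i]$, and with $h=nL$ on an interval of length $\lesssim\rho^r$ and $h=0$ elsewhere. Sum over $i$ and $\omega$. □

LEMMA 2.5. *For $\delta\le\rho$, let $E(\rho,\delta)$ be the event that, for some atom $t$, the set $Z\cap B(t,6\rho)$ has at least two points and lies in $B(t,\delta)$. Then $\Pr(E(\rho,\delta))\lesssim\delta\rho^{-c}$.*

*Proof.* Take a centre $\omega\in B(t,2\rho)$. The cluster $\mathcal C=Z\cap B(\omega,4\rho)$ equals $Z\cap B(t,\delta)$ and lies in $B(\omega,3\rho)$. It consists of its atoms and their reflections in the coordinates in $I$.

Let $t_1$ be its heaviest atom. Let $t'\in\mathcal C$ be farthest from $t_1$, and put $d=|t'-t_1|$, so that $0<d\le2\sqrt s\,\delta$. Write $\mu_b(\varphi^\omega)=(z_0,z_1,z_2)$ with $z_1\in R^{s'}$, $s'=s-|I|$. Then $z_0/n\le\lambda_1\le z_0\le\Lambda$ and $\|z_1\|_\infty\le z_0$. Put
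$$\Delta=z_2-\frac{|z_1|^2}{z_0}=\min_{v:\,v_I=0}\ \sum_{t_j\in\mathcal C}\lambda_j|u(t_j)-v|^2 .$$
We have $\Delta>0$, since otherwise $\mathcal C$ would be a single point. The midpoint of $t_1$ and its reflection in all coordinates in $I$ is an admissible $v$, and it lies within $d/2$ of $t_1$. Hence
$$0<\Delta\le3z_0d^2\le12s\,z_0\delta^2.\tag{8}$$

Use the variations $T_0\varphi=\varphi(t_1)$, $T_i\varphi=\partial_i\varphi(t_1)$ for $i\notin I$, and
$$T_*\varphi=d^{-2}\big(\varphi(t')-\varphi(t_1)-(t'-t_1)^T\nabla\varphi(t_1)\big).$$
The last one is a variation because $t'$ is an atom or a reflected atom. Their matrix on $\varphi^\omega$ is triangular with unit diagonal.

Clearly $q(T_0)\lesssim1$ and $q(T_i)\lesssim1/z_0$. Taylor's formula gives $|T_*a|\lesssim1$. Since $w(t')=w(t_1)=0$ and $\nabla w(t_1)=0$, it also gives
$$(t'-t_1)^T\nabla^2w(t_1)(t'-t_1)\lesssim d^3 .$$
Thus $q(T_*)\lesssim1/(z_0d)\lesssim(z_0\Delta)^{-1/2}$ by (8).

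We may therefore take $h=K^cz_0^{-s'-1/2}\Delta^{-1/2}$ on the region just described, and $h=0$ elsewhere. Replacing the variable $z_2$ by $\Delta$,
$$\int h\lesssim\int_0^\Lambda z_0^{-s'-1/2}\,(2z_0)^{s'}\,(z_0\delta^2)^{1/2}\,dz_0\lesssim\delta .$$
Apply Lemma 2.3 and sum over $\omega$. □

Call $Z$ *$\rho$-separated* if its distinct points are more than $8\rho$ apart in the maximum norm. Each cube $B(\omega,4\rho)$ then contains at most one point of $Z$. Such a point is an atom and has $u_I=0$.

LEMMA 2.6. *Let $\gamma\le\rho$. The probability that $Z$ is $\rho$-separated and one of (R1), (R2), (R3) fails is $\lesssim\gamma\rho^{-c}$.*

*Proof.* For an atom $t_j$ and a centre $\omega\in B(t_j,2\rho)$, the function $[1]$ equals $1$ at $t_j$ and vanishes at the other atoms.

If $\lambda_j<\gamma$, use Lemma 2.3 with $\varphi=[1]$, $T=\delta_{t_j}$ and $h=K^c1_{[0,\gamma]}$.

If (R3) fails, scale the offending coefficients so that one of largest modulus is $\alpha_j=1$. Use the same $\varphi$, with $T=\sum_i\alpha_i\delta_{t_i}$ and $h=L\gamma^21_{[0,\Lambda]}$.

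If (R1) fails, there are atoms $(l,\theta)$ and $(l',\theta')$ with $l\ne l'$ and $|\theta-\theta'|<\gamma$ that do not sit at a common vertex. By separation from its reflections, each coordinate of an atom is $0$, is $\pi$, or lies in $(4\rho,\pi-4\rho)$. So for some $i$ both $\theta_i$ and $\theta'_i$ lie in this interval, and $i\notin I$ for their centres $\omega$ and $\omega'$.

Take as test functions $[1]$ and $[u_i]$ at both centres. Take as variations evaluation and $\partial_i$ at both atoms. The determinant is $1$. If the weights are $\lambda$ and $\lambda'$, the product of the costs is $\lesssim1/(\lambda\lambda')$. The moment vector is $z=(\lambda,\lambda u_i,\lambda',\lambda'u'_i)$, so $dz=\lambda\lambda'\,d\lambda\,du_i\,d\lambda'\,du'_i$. Given $u_i$, the variable $u'_i$ is confined to an interval of length $2\gamma$. Hence $\int h\lesssim\gamma$.

In each case, summing over the centres and over $i$ gives the bound. □

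LEMMA 2.7. *Let $0<\beta,\gamma\le1$. The probability that $Z$ is $\rho$-separated, all $\lambda_j\ge\beta$, and (R4) fails is $\lesssim\gamma(\beta\rho)^{-c}$.*

*Proof.* Let (R4) fail at $t\in F$.

Suppose first that $B(t,\rho)$ misses $Z$. Use centres and test functions at scale $\rho/6$. For some centre $\omega$ we then have $\mu_b([1])=0$ and $\min_{B(\omega,\rho/2)}w<\gamma$. Consider a slice of this event in the direction $[1]$, and two of its points $\xi<\tilde\xi$. By (3), the solution at $\xi$ remains optimal at $\tilde\xi$, and its slack on $B(\omega,\rho/2)$ increases by $\tilde\xi-\xi$. Thus $\tilde\xi-\xi<\gamma$. By (6) and summation over $\omega$, this case has probability $\lesssim\gamma\rho^{-c}$.

Otherwise there is a $\rho$-centre $\omega$ for which the following event occurs. The set $Z\cap B(\omega,4\rho)$ is a single atom $\omega+v\in B(\omega,3\rho)$, its weight is $\lambda\ge\beta$, and
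$$\kappa:=\inf_{\|u\|_\infty\le3\rho,\ u\ne v}\frac{w(\omega+u)}{|u-v|^2}\in[0,\gamma).$$
Let $S$ be a slice of this event in the directions $\varphi^\omega$. The quantities $v$, $\lambda$ and $\kappa$ are functions of $\xi\in S$. Omitting the zero coordinates $v_I$, put
$$z=\mu_b(\varphi^\omega)=\lambda(1,v,|v|^2),\qquad e=(|v|^2,-2v,1).$$
The function $e^T\varphi^\omega=[|u-v|^2]$ is nonnegative and vanishes on $Z$. By (3), replacing $\xi$ by $\xi+\tau e$ with $\tau\ge0$ preserves the optimal pair, and it replaces $\kappa$ by $\kappa+\tau$.

Following Minty's parametrization of monotone maps [16], define
$$\Psi_\tau(\xi)=\xi+\tau e-z,\qquad\xi\in S,\quad0\le\tau\le1.$$
Minimizers $\mu$ of $D_b$ and $\tilde\mu$ of $D_{\tilde b}$ always satisfy $(\mu-\tilde\mu)(b-\tilde b)\le0$. Therefore
$$|\Psi_\tau(\xi)-\Psi_{\tilde\tau}(\tilde\xi)|^2\ge|(\xi+\tau e)-(\tilde\xi+\tilde\tau\tilde e)|^2+|z-\tilde z|^2.\tag{9}$$

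This has two consequences. First, $|e-\tilde e|\le c\beta^{-1}|z-\tilde z|$ because $\lambda\ge\beta$. So each $\Psi_\tau$ is injective, with an inverse that is Lipschitz with constant $c/\beta$. Its image is Borel, and
$$\operatorname{vol}S\lesssim\beta^{-s-2}\operatorname{vol}\Psi_\tau(S).$$

Second, suppose the left side of (9) vanishes. Then the two shifted problems coincide and $v=\tilde v$. Hence $\kappa+\tau=\tilde\kappa+\tilde\tau$, and $|\tau-\tilde\tau|<\gamma$. The sets $\Psi_{i\gamma}(S)$, for integers $0\le i\le1/\gamma$, are therefore disjoint.

Their union has diameter $\lesssim1$. Indeed $|e|,|z|\lesssim1$, and $\xi-\tilde\xi$ is determined by the derivatives of order at most two at $\omega$ of a difference of two elements of $\mathcal B$. It follows that $\operatorname{vol}S\lesssim\gamma\beta^{-s-2}$. Apply (6) and sum over $\omega$. □

We can now prove the main result.

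THEOREM 2.1. *Let Assumptions 1 and 2 hold, let $Q\succeq I/L$, and let $0<\eta\le1/2$. There is $c=c(r,s)$ such that, with*
$$\gamma=\Big(\frac{\sigma\eta}{nmL}\Big)^c,$$
*the probability that $b\in\mathcal B$ and (P) is not $\gamma$-regular is at most $\eta/2$. If (2) holds, (P) is $\gamma$-regular with probability at least $1-\eta$.*

*Proof.* Let $J'=2^sJ$ and $\eta'=\eta/(2J'+6)$. Each parameter below is a sufficiently high power of $\eta/K$, chosen after the preceding ones.

Choose $\rho_0$ so that the event of Lemma 2.4 at scale $\rho_0$ has probability at most $\eta'$. For $0\le i<J'$, use Lemma 2.5 to choose $\rho_{i+1}\le\rho_i/6$ with $\Pr(E(\rho_i/6,\rho_{i+1}))\le\eta'$. Exclude these $J'+1$ events.

Let $t$ be an atom. Folding does not increase distances, so $B(t,\rho_0)$ contains at most $J'$ points of $Z$. Suppose $B(t,\rho_{J'})$ contained two. The $J'+1$ numbers $\#(Z\cap B(t,\rho_i))$ would then be nonincreasing and lie between $2$ and $J'$. Two consecutive ones would be equal, which gives one of the excluded events. By symmetry, $Z$ is $\rho$-separated with $\rho=\rho_{J'}/8$.

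By Lemma 2.6, choose $\beta\le\rho$ so that (R1)–(R3) hold with constant $\beta$ outside a further event of probability $\eta'$. By Lemma 2.7, choose $\gamma\le\beta$ so that (R4) holds outside one more such event. The total excluded probability is at most $(J'+3)\eta'=\eta/2$. The number of choices depends only on $r$ and $s$, and so does the final exponent. □

## 3. Algorithms

The arguments of this section follow the usual local analysis at a nondegenerate solution [6–9]. What must be checked is that every constant is polynomial. We assume that $b\in\mathcal B$ and that (P) is $\gamma$-regular with $\gamma\le1/L$. The symbol $\lesssim$ now hides a factor $(K/\gamma)^c$.

Let $U(t,\beta)$ be the closed Euclidean ball and put $U_j=U(t_j,\beta)$. Call a pair $(x,\mu)$, with $\mu\ge0$ on $F$, *$\beta$-close* if
$$|x-x^*|\le\beta^3,\qquad|\mu(a)-\mu^*(a)|\le\beta^3,\qquad\mu(w)\le\beta^3.$$

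LEMMA 3.1. *If $(x,\mu)$ is $\beta$-close and $\beta\le\gamma/20$, then*
$$\mu\Big(F\setminus\bigcup_jU_j\Big)\lesssim\beta,\qquad|\mu(U_j)-\lambda_j|\lesssim\beta .$$

*Proof.* By (R4), $w\ge\gamma\beta^2$ on $F\setminus\bigcup U_j$. This gives the first bound. By (5), $\mu(1)\lesssim1$. Since $|a-a(t_j)|\lesssim\beta$ on $U_j$, we obtain $|\sum_j(\mu(U_j)-\lambda_j)a(t_j)|\lesssim\beta$. Now use (R3). □

Fix $\beta=(\gamma/K)^c\le\gamma/20$ so small that both errors in the lemma are less than $\gamma/4$. By (R4), $\nabla^2w(t_j)\succeq2\gamma I$. Increasing $c$, we may thus also assume that $|x-x^*|\le\beta^3$ implies
$$\nabla^2w_x\succeq\gamma I\ \text{ on each }U_j,\qquad w_x>0\ \text{ on }F\setminus\bigcup_jU_j.\tag{10}$$
Put $\Gamma=\beta^6/(2L)$. By (4), the pair $(x(\mu),\mu)$ is $\beta$-close whenever $D_b(\mu)\le\min D_b+\Gamma$.

THEOREM 3.1. *Let Assumption 1 hold, with $Q\succeq I/L$ and $b\in\mathcal B$, and let (P) be $\gamma$-regular. For every $k$, any KKT point of $(P'_k)$ with value at most $\min D_b+\Gamma$ is a global solution. Its vector $x$ is $x^*$, and its measure is $\mu^*$.*

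*Proof.* Write $y_i=\cos\theta^i$ with $\theta^i\in[0,\pi]^s$, and let $\mu=\sum_{i,l}\lambda_{il}\delta_{(l,\theta^i)}$. Then $x=x(\mu)$, and $(x,\mu)$ is $\beta$-close. The KKT conditions imply
$$\lambda_{il}w_x(l,\theta^i)=0,\qquad\sum_l\lambda_{il}\nabla w_x(l,\theta^i)=0.\tag{11}$$
At boundary coordinates the second equation holds by evenness. By (10) and (11), every atom of $\mu$ lies in some $U_j$.

Fix $j$. By Lemma 3.1, $U_j$ contains an atom $t=(l,\theta^i)$ of $\mu$. We claim that $\nabla w_x(t)=0$. This follows from (11) if $\lambda_{il}$ is the only positive multiplier at $y_i$.

Otherwise, (R1) shows that all balls containing the atoms $(l',\theta^i)$ are centred at one vertex $\theta^\circ\in\{0,\pi\}^s$. The function $\sum_{l'}\lambda_{il'}w_x(l',\cdot)$ is strictly convex on the ball of radius $\beta$ about $\theta^\circ$. It is stationary at $\theta^i$ by (11), and at $\theta^\circ$ by evenness. Hence $\theta^i=\theta^\circ$, and evenness proves the claim.

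Thus $w_x$ is convex on $U_j$ and has a zero there with zero gradient. So $w_x\ge0$ on $U_j$. Together with (10) and (11), this proves (3). □

We restate the algorithm of [13], with grids of a prescribed mesh.

ALGORITHM I

1. Choose $x^0$, an integer $N$, and grids $Y_i\subset Y$ of $O(i^s)$ points such that every point of $Y$ is within $1/i$ of $Y_i$. Let $E^0=\emptyset$.
2. For $i=1,\dots,N$, let $V^i$ consist of $E^{i-1}$ and the points of $Y_i$ at which some constraint is violated or active at $x^{i-1}$. Solve the parametrized dual with its index points frozen at $V^i$. This convex quadratic program gives $x^i$ and a measure $\mu^i$. Let $E^i$ consist of the points of $V^i$ at which some constraint is active at $x^i$.
3. Release the index points and run a local search from the last solution.

A *local search* is any method that returns a KKT point whose value does not exceed the starting value. The stopping test of [13] may prolong Step 2. This does not affect the next result.

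THEOREM 3.2. *Let Assumptions 1 and 2 and condition (2) hold, and let $Q\succeq I/L$. There is $c=c(r,s)$ such that the following holds with probability at least $1-\eta$. For every $N\ge(K/\eta)^c$ and every local search, Algorithm I returns the exact solution of the perturbed problem (P). The number of distinct index points with nonzero multiplier in its output is $k^*$.*

*Proof.* Work on the event of Theorem 2.1, and put $e_i=D_b(\mu^i)-\min D_b$. By Theorem 3.1 it suffices to show $e_N\le\Gamma$. The statement about $k^*$ then follows from uniqueness of $\mu^*$.

We use the standard conditional gradient estimate. First, $e_1\le D_b(0)-\min D_b\lesssim1$. For $i\ge2$ the measure $\mu^{i-1}$ is carried by $E^{i-1}$, so $e_i\le e_{i-1}$. By (4), $|x^i|\lesssim1$ for $i\ge1$.

Let $i\ge2$ and $x=x^{i-1}$, and suppose $e_{i-1}>\Gamma$. Complementarity gives $\mu^{i-1}(w_x)=0$. By convexity, $e_{i-1}\le-\mu^*(w_x)$, so $\min w_x\le-\Gamma/\Lambda$. The mesh of $Y_i$ in the variable $\theta$ is $O(i^{-1/2})$. Once $i\ge(K/\Gamma)^c$, there is therefore a grid constraint $t$ with $w_x(t)\le-\Gamma/(2\Lambda)$. Its index point belongs to $V^i$, and for $\tau\ge0$,
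$$D_b(\mu^{i-1}+\tau\delta_t)\le D_b(\mu^{i-1})-\frac{\tau\Gamma}{2\Lambda}+\frac{\tau^2L^3}2 .$$
Hence $e_i\le e_{i-1}-\Gamma^2/(8\Lambda^2L^3)$. This can happen at most $(K/\eta)^c$ times. □

To count the cost of the local search as well, we use Newton's method on the system
$$Qx+p+\sum_j\lambda_ja(t_j)=0,\qquad w_x(t_j)=0,\qquad\nabla w_x(t_j)=0,\tag{12}$$
with $x$, the $\lambda_j$ and the $t_j$ as unknowns. The parameters $\gamma$, $\beta$ and $\Lambda$ are fixed in advance from $K$ and $\eta$.

ALGORITHM II

1. Compute a $\beta$-close pair $(x,\mu)$ with $\mu$ supported on a uniform grid in $F$.
2. Call a support point $t$ *heavy* if $\mu(U(t,2\beta))\ge\gamma/2$. Choose a maximal family of heavy points $\hat t_j$ with mutual distances greater than $6\beta$. Put $\hat\lambda_j=\mu(U(\hat t_j,4\beta))$.
3. Apply Newton's method to (12), starting from $(x,\hat\lambda,\hat t)$.

THEOREM 3.3. *Under the hypotheses of Theorem 3.2, the following holds with probability at least $1-\eta$. For every $0<\varepsilon<1/3$, Algorithm II computes $x^*$, the active points and the multipliers of the perturbed problem to accuracy $\varepsilon$ with at most*
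$$(K/\eta)^c\,(1+\log\log(1/\varepsilon))$$
*real arithmetic operations, comparisons, and evaluations of $a$, $b$ and their first two derivatives.*

*Proof.* Work again on the event of Theorem 2.1.

For Step 1, moving the atoms of $\mu^*$ to a grid of mesh $h$ increases $D_b$ by $\lesssim h$. On the simplex of grid measures of mass at most $\Lambda$, the Frank–Wolfe method has error $O(\Lambda^2L^3/i)$ after $i$ steps [11]. So a gap of $\Gamma$ is reached at polynomial cost.

For Step 2, use Lemma 3.1. Each $U_j$ contains a heavy point, and each heavy point is within $3\beta$ of some $t_j$. By (R1), the chosen family has exactly one point near each $t_j$. The ball $U(\hat t_j,4\beta)$ contains $U_j$ and misses the other $U_i$. Hence $(x,\hat\lambda,\hat t)$ is at distance $\lesssim\beta$ from the solution of (12).

For Step 3, let $C$ have columns $a(t_j)$, let $a'$ be the $n\times s$ derivative of $a$, and put
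$$M=Q+\sum_j\lambda_j\,a'(t_j)\,\nabla^2w(t_j)^{-1}a'(t_j)^T.$$
Linearize (12) at the solution and eliminate the increments of the $t_j$, using $\nabla^2w(t_j)\succeq2\gamma I$. The remaining matrix is $\begin{pmatrix}M&C\\C^T&0\end{pmatrix}$. Here $\|M\|,\|C\|\lesssim1$, the least singular value of $C$ is at least $\gamma/\sqrt n$, and
$$u^TMu\ge\gamma|u|^2\qquad\text{for }u\in\ker C^T.\tag{R5}$$
Splitting $R^n$ into $\ker C^T$ and its orthogonal complement shows that the inverse has norm $\lesssim1$. The same then holds for the inverse of the full Jacobian. The Jacobian is Lipschitz near the solution with constant $\lesssim1$, by the $C^3$ bounds. If the exponent defining $\beta$ is large enough, the usual Newton estimate gives error at most $2^{-2^i}$ after $i$ steps. □

## 4. Semidefinite and linear objectives

We now allow any $Q\succeq0$, including $Q=0$. Assumption 1 refers to an unperturbed cost vector $\bar p$. We put $p=\bar p+\sigma g/\sqrt n$, where $g$ is standard normal in $R^n$ and independent of $\zeta$.

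THEOREM 4.1. *Let Assumptions 1 and 2 and condition (2) hold. Suppose that the unperturbed feasible set lies in $\{|x|\le L\}$ and that $p$ is perturbed as above. With probability at least $1-\eta$, the perturbed problem satisfies (R1)–(R5) with $\gamma=(\eta/K)^c$, and the cost bound of Theorem 3.3 holds.*

*Proof.* If $c_0$ is small enough, then $\|\zeta\|_{C^3}\le1/(2L)$ and $|p-\bar p|\le1$ outside an event of probability $\eta/2$. Fix such a $\zeta$. If $x$ is feasible, then $(x+x_0)/2$ is feasible for $\bar b$, so $|x|\le3L$.

Put $\tau=\sigma/(3nL)$. Let $X(p')$ solve the problem with objective data $(Q+\tau I,p')$, and let
$$\Phi(p')=p'+\tau X(p').$$
A KKT pair for $(Q+\tau I,p')$ is a KKT pair for $(Q,\Phi(p'))$. The map $\Phi$ is onto: if $x$ solves the problem with data $(Q,p)$, then $p=\Phi(p-\tau x)$. It is nonexpansive, because
$$(p'-p'')^T(X(p')-X(p''))\le-\tau|X(p')-X(p'')|^2.$$
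Also $|\Phi(p')-p'|\le\sigma/n$.

Let $\psi$ be the density of $p$, and let $\tilde\psi$ be the normal density with the same mean and $1+1/n$ times the covariance. The inequality $|u+v|^2\ge|u|^2/(1+1/n)-n|v|^2$ gives $\psi(\Phi(p'))\le3\tilde\psi(p')$. By the area formula, for Borel sets $S$,
$$\Pr(p\in\Phi(S)\mid\zeta)\le3\int_S|\det\Phi'|\,\tilde\psi,\qquad|\det\Phi'|\le1.\tag{13}$$

Only vectors with $|p'|\le L+2$ matter. Let $S_1$ consist of those for which the problem with data $(Q+\tau I,p')$ is not $\gamma_1$-regular. Theorem 2.1 applies to each such $p'$, with $L$ replaced by $K^c$. By Fubini's theorem and (13), a suitable $\gamma_1=(\eta/K)^c$ makes the probability of $p\in\Phi(S_1)$ at most $\eta/4$.

Let $S_2$ consist of the remaining $p'$ for which (R5) fails, with $M$ formed from $Q$. At such a point, the system (12) for $Q+\tau I$ has a nonsingular Jacobian. Its solution for nearby $p'$ has positive weights and is feasible by (10). So $X$ is differentiable there.

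Let $M_0$ be the compression of $M$ to $\ker C^T$. The linearized system shows that $X'$ equals $-(M_0+\tau I)^{-1}$ on this subspace and vanishes on its orthogonal complement. If $\kappa_i\ge0$ are the eigenvalues of $M_0$, then
$$\det\Phi'=\prod_i\frac{\kappa_i}{\kappa_i+\tau}\le\frac\gamma\tau\qquad\text{on }S_2.$$
Take $\gamma\le\min\{\gamma_1,\tau\eta/12\}$. By (13), the probability of $p\in\Phi(S_2)$ is at most $\eta/4$. This proves (R1)–(R5).

Lemma 3.1 and Steps 2 and 3 of Algorithm II use definiteness only through (R5) and the bound on $x^*$. It remains to carry out Step 1. For feasible $x$ and $u=x-x^*$,
$$f(x)-f(x^*)=\tfrac12u^TQu+\sum_j\lambda_jw_x(t_j).$$
Since $w_x\ge0$ on $\mathbb T$ and $\|w_x\|_{C^2}\lesssim1$,
$$|a(t_j)^Tu|^2+|a'(t_j)^Tu|^2=w_x(t_j)^2+|\nabla w_x(t_j)|^2\lesssim w_x(t_j).$$
By (R2)–(R5), therefore,
$$|u|^2\lesssim u^TMu+|C^Tu|^2\lesssim f(x)-f(x^*).$$

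Now replace $Q$ by $Q+\delta I$, with $0<\delta\le1$. The new solution $x_\delta$ satisfies $f(x_\delta)-f(x^*)\lesssim\delta$, so $|x_\delta-x^*|\lesssim\sqrt\delta$. As in the proof of Theorem 3.3, compute a pair $(x,\mu)$ with dual gap at most $\delta^2$ for this definite problem. By (4), $|x-x_\delta|^2\le2\delta$ and $\mu(w_{x_\delta})\le\delta^2$. Finally,
$$\mu(a)-\mu^*(a)=-Q(x-x^*)-\delta x,\qquad\mu(w)=\mu(w_{x_\delta})+\mu(a)^T(x_\delta-x^*).$$
Both are $\lesssim\sqrt\delta$ in size, so the pair is $\beta$-close for $\delta=(\eta/K)^c$. □

## 5. Example

The following example shows that Theorem 3.2 has no worst-case counterpart, even for $C^\infty$ data.

EXAMPLE 1. Let $n=m=s=1$, and let any sequence of grids $Y_i$ as in Algorithm I be given. Choose $y_0\in(-1,1)$ outside all of them, and put $d_i=\operatorname{dist}(y_0,Y_i)$. These numbers are positive and tend to zero.

Choose a smooth nondecreasing function $\phi$ on $[0,\infty)$ that vanishes to infinite order at $0$, satisfies $0<\phi\le1/2$ elsewhere, and is constant near each $d_i$. For $\phi'$ one can take a sum of bumps of rapidly decreasing height, one in each gap of the set $\{d_i\}$. Consider
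$$\min\ \tfrac12x^2\qquad\text{s.t.}\quad x\ge1-\phi(|y-y_0|)\quad\text{for }y\in[-1,1].$$
The solution is $x^*=1$.

Start Algorithm I at $x^0=0$. By induction, $x^N=1-\phi(d)<1$, where $d=\min_{i\le N}d_i$. Near every point of $V^N$ we have $\phi(|y-y_0|)\ge\phi(d)$. So, near the last iterate, the objective of the parametrized dual is at least
$$\tfrac12\Big(\sum_i\lambda_i\Big)^2-(1-\phi(d))\sum_i\lambda_i\ \ge\ -\tfrac12(1-\phi(d))^2,$$
and the iterate attains this value. For every $N$, Step 3 thus starts at a local minimizer that is not global, and a local search may return it. The exactness assertion in [13, Theorem 3.1] therefore needs an additional hypothesis when the last step is a local search. Its convergence assertion is not affected.

## 6. Comments

For smooth problems on a box of fixed dimension, a small random change of the right-hand side turns the nondegeneracy assumed by local SIP methods into a property that holds with high probability and with polynomial margins. This gives an a priori rule for ending the grid phase of dual parametrization, and it identifies the minimum parametrization number.

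As always in smoothed analysis, the conclusions concern the perturbed problem. The exponent $c(r,s)$ is very large, because the proof of Theorem 2.1 compounds a loss over $2^sJ$ scales, so the bounds are not practical grid sizes. We do not know the best exponent, or whether the margins can be made polynomial in $s$ as well under a suitable perturbation.
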